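# Tight Approximation Bounds for Technology Diffusion with Spontaneous Adopters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *technology diffusion* problem, a vertex $v$ of an $n$-vertex graph activates once it would lie in an active component of size at least $\theta(v)$. We seek a smallest seed set that activates every vertex. Könemann, Sadeghian and Sanità [ESA, 2013] obtained the ratio $O(\min\{r,l\}\log n)$, where $r$ is the diameter and $l$ is the number of thresholds, and raised the question of removing the factor $\min\{r,l\}$.

We determine how much of this factor can be removed when threshold 1 is allowed, as it is in their hardness proof. On instances with $\min\{r,l\}\le\lambda$, where $\log^9 n\le\lambda\le n^{o(1)}$, randomized polynomial time achieves the ratio $O(\lambda\log n/\log\lambda)$. It does not achieve $o(\lambda\log n/\log\lambda)$ unless Clique has a randomized fixed-parameter algorithm. The problem is also NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$; the previous lower bound was $\Omega(\log n)$. All seeds have unit cost. Our lower bounds use vertices of threshold 1, and we show that the tight bound fails without them.

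**Keywords:** Hardness of Approximation, Technology Diffusion, Parameterized Complexity

## 1 Introduction

A communication technology is useful to the extent that one can reach other users with it. Classical threshold models of adoption [5, 8] capture peer pressure, but in their network versions a vertex sees only its neighbours. Goldberg and Liu [4] proposed a model for protocol upgrades in which a vertex counts all adopters that it can reach through other adopters. They asked how few early adopters must be recruited to convert a whole network.

The known guarantees for this problem on general graphs grow linearly with the diameter or with the number of thresholds, while the known hardness is logarithmic. We show that the linear growth is nearly unavoidable if some individuals adopt on their own. Such individuals already appear as the instigators in Granovetter's model [5].

### 1.1 The model

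We are given a connected graph $G=(V,E)$ on $n$ vertices and thresholds $\theta:V\to\{1,\dots,n\}$. A *seed set* $\mathcal A_0$ is active at the start. The set $\mathcal A_i$ consists of $\mathcal A_{i-1}$ and every $v$ whose component in $G[\mathcal A_{i-1}\cup\{v\}]$ has at least $\theta(v)$ vertices. The rule is monotone, so activating eligible vertices one at a time gives the same final set.

A seed set is *feasible* if the final set is $V$. The *technology diffusion* problem (TD) asks for a feasible seed set of minimum size, denoted OPT. We write $r$ for the diameter and $\theta_1<\dots<\theta_l$ for the distinct thresholds. Logarithms are binary.

A vertex of threshold 1 activates spontaneously. Such vertices occur in the reduction of [9, Section 4] and are permitted by the definition in [3], but they are excluded in [4].

### 1.2 Könemann–Sadeghian–Sanità and our results

Goldberg and Liu [4] proved the ratio $O(rl\log n)$ and $\Omega(\log n)$-hardness. Könemann, Sadeghian and Sanità [9] improved the ratio to $O(\min\{r,l\}\log n)$ and related the two-threshold case to quota Steiner trees. Esfandiari et al. [3] singled out the dependence on $r$ and $l$ as the open question, and gave an $O(\log l)$-approximation on spiders.

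Our main result assumes the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$.

**Clique hypothesis.** No bounded-error randomized algorithm decides whether an $N$-vertex graph has a $\kappa$-clique in time $f(\kappa)N^{O(1)}$ with $f$ computable.

**Theorem 1.** *Assume the Clique hypothesis. Let $g$ be a computable, nondecreasing, unbounded function. Let $\lambda=\lambda(n)$ be an integer computable in time $n^{O(1)}$, with $\log n\le\lambda\le n^{1/g(n)}$ for large $n$. Then no randomized polynomial-time algorithm approximates TD, with threshold 1 allowed, within*
$$\frac{\lambda\log n}{g(n)\log\lambda}$$
*on the instances with $r\le\lambda$. The same holds for the instances with $l\le\lambda$.*

In particular, the hypothesis rules out every ratio $\min\{r,l\}^{1-\varepsilon}\operatorname{polylog}n$. We complement Theorem 1 with an algorithm that matches it for $\lambda\ge\log^9n$.

**Theorem 2.** *TD has a randomized polynomial-time $O(\lambda\log n/\log\lambda)$-approximation algorithm, where $\lambda=\max\{\min\{r,l\},\lceil\log^9n\rceil\}$.*

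In the range covered by both theorems, the bound of [9] can thus be improved by a factor of order $\log\min\{r,l\}$ and no more. We also obtain a lower bound from $\mathrm P\neq\mathrm{NP}$ alone.

**Theorem 3.** *For every $\varepsilon>0$, TD with threshold 1 allowed is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$.*

The convention on thresholds matters. The algorithmic analyses in [4, 9] use the fact that every active component contains a seed, which requires $\theta\ge2$. Our proof of Theorem 2 covers all thresholds and does not rely on those analyses. When $\theta\ge2$, we obtain the ratio $O(\sqrt{\min\{r,l\}}\log^4n)$ in Corollary 5.5, so Theorem 1 does not extend to that case.

Our reductions from Clique borrow two ideas. Section 3 uses Marx's method [10] of creating a gap by hashing a small solution (see also [6]). Section 4 uses the enumeration of small clique-free hash images due to Guruswami and Ren [7]. We add a simulation of covering problems by unit-cost cascades, and a random filter that makes the costs of many covering problems add up.

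## 2 From layered covering to TD

A *layered system* has a set $A$ of *labels* and $T\geq1$ *layers*. Layer $t$ has its own nonempty sets $U_t$ of *elements* and $K_t$ of *keys*. Each label covers a given subset of each $U_t$, and each key in $K_t$ covers a given subset of $U_t$.

A set $S\subseteq A$ *solves* the system if, for every $t$, there is a key $\alpha\in K_t$ such that $S\cup\{\alpha\}$ covers $U_t$. The system is *$H$-resistant* if, for every set $D$ of at most $H$ labels and keys, there is a layer $t$ such that $D\cup\{\alpha\}$ fails to cover $U_t$ for every $\alpha\in K_t$.

Let $u$ be the total number of elements, and $\sigma$ the total number of labels, keys and elements.

**Lemma 2.1.** *Given a layered system and integers $J\ge1$, $R\ge2$ and $n\ge4JR\sigma^2(u+1)^J$, we can construct in time $n^{O(1)}$ an $n$-vertex TD instance with $r\le2R+4$ and $l\le JT+2$ such that*

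1. *if $S$ solves the system, then $\mathrm{OPT}\le|S|$;*
2. *if the system is $H$-resistant and $H<J(R-1)$, then $\mathrm{OPT}>H$.*

*Proof.* Take $J$ consecutive copies of the sequence of layers, called *blocks*, all sharing the same labels. Number the resulting layers $1,\dots,JT$. Put $M=2JR\sigma^2$, and let $\mu_t=M(u+1)^{J-j}$ when layer $t$ lies in block $j$.

Represent each $e\in U_t$ by a star with centre $e$ and $\mu_t$ vertices. Add a *root star* with centre $z$ and $\tau_1$ vertices, where $\tau_1$ is chosen so that the finished graph has $n$ vertices. All star vertices have threshold 1. Define
$$\tau_{t+1}=\tau_t+\mu_t|U_t|,\qquad \tau_*=\tau_{JT+1}.$$
A *wire of threshold $\tau$* between two vertices is a path joining them through $R$ new vertices of threshold $\tau$. We complete the graph as follows.

- Each label $a$ is a vertex of threshold $\tau_*$ adjacent to $z$. It has a wire of threshold $\tau_t$ to each $e\in U_t$ that it covers.
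- Each key $\alpha\in K_t$ is a vertex of threshold $\tau_{t+1}$, adjacent to the elements that it covers. It has a wire of threshold $\tau_t$ to $z$.
- Each element has a wire of threshold $\tau_*$ to $z$.

Every vertex is within distance $R+2$ of $z$, and there are at most $JT+2$ thresholds. Each block has at most $\sigma^2$ wires, so fewer than $M$ vertices lie outside the stars. The element stars have $M((u+1)^J-1)$ vertices in total. Hence $\tau_1>n/2$, and every connected set of at least $\tau_1$ vertices contains $z$.

For (1), seed $S$. We show by induction on $t$ that the active component of $z$ eventually contains the root star and all stars of the layers before $t$. This is clear for $t=1$.

If it holds for $t$, that component has at least $\tau_t$ vertices. All wires of threshold $\tau_t$ leaving $z$ or $S$ then activate, which attaches the stars of layer $t$ covered by $S$. Some key of $K_t$ is adjacent to all remaining stars of the layer. Its component reaches size $\tau_{t+1}$, so it activates and attaches them. After the last layer, the component has size at least the largest threshold $\tau_*$, and all vertices activate.

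For (2), consider a seed set of size at most $H$. Some block has at most $R-2$ seeds on its wires, so each of its wires contains two non-seeds. Let $D$ consist of the seeded labels and the seeded keys of this block. Let $t$ be the layer of this block that resistance provides for $D$.

We claim that no non-seed of threshold above $\tau_t$ activates. Such non-seeds exist on the block's wires of threshold $\tau_*$, so the claim proves (2).

Suppose that $v$ is such a vertex with the earliest activation time $i$. Let $C$ be its component in $G[\mathcal A_{i-1}\cup\{v\}]$. Then $z\in C$. Let $C_0$ be the component of $z$ in $G[\mathcal A_{i-1}]$. Every non-seed in $\mathcal A_{i-1}$ of threshold above 1 lies in $C_0$ and has threshold at most $\tau_t$. In particular, $C$ contains no entire wire of our block with threshold above $\tau_t$. It therefore misses all stars of the later layers in this block.

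Now let $e\in U_t\cap C$. Choose a simple $z$–$e$ path inside $C_0$ if $e\in C_0$, and inside $C$ otherwise. There are two cases.

- The path enters $e$ from a key. This key has threshold $\tau_{t+1}$, so it is a seed or equals $v$.
- The path enters $e$ through an entire wire. This wire must have threshold $\tau_t$, so it starts at a label $a$ covering $e$. The wire avoids $v$ and contains a non-seed, so it lies in $C_0$. Then $e\in C_0$, and by the choice of the path $a\in C_0$. Thus $a$ is a seed.

So $U_t\cap C$ is covered by $D$ and at most one further key. By the choice of $t$, the set $C$ misses an entire star of layer $t$. The stars of all later blocks have $\mu_t-M$ vertices together. Consequently,
$$|C|<(\tau_{t+1}-\mu_t)+(\mu_t-M)+M=\tau_{t+1}\le\theta(v),$$
a contradiction. ∎

*Proof of Theorem 3.* Dinur and Safra [2] proved the following for every $\varepsilon>0$. Given a monotone AND–OR–AND formula of size $N$, it is NP-hard to approximate within $2^{\log^{1-\varepsilon}N}$ the least number $k$ of true variables in a satisfying assignment.

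Let the label set $A$ be the set of variables. For each OR gate create $|A|$ identical layers with element set $A$. Label $a$ covers element $a$. Each AND gate below this OR gate gives a key, which covers the variables that are *not* inputs of the AND gate.

A satisfying set of variables solves the system. A set $D$ of at most $k-1$ labels and keys leaves some OR gate false, and one of that gate's layers contains no key of $D$. Hence the system is $(k-1)$-resistant. Lemma 2.1 with $J=1$ and $R=|A|+1$ gives an instance of polynomial size with $\mathrm{OPT}=k$. ∎

## 3 A lower bound in terms of $r$

In this section and the next, $F$ is a graph on $[N]=\{1,\dots,N\}$, $\kappa\ge3$ and $m=\binom\kappa2$. We assume that $N$ exceeds a suitable computable function of $\kappa$, and that $L$ is an integer with
$$\log N\le L\le N^{1/(20m)}.\tag{1}$$
Both reductions run in time $N^{O(1)}$, with an exponent independent of $\kappa$.

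**Lemma 3.1.** *For every $X\subseteq[N]$ with $|X|\le L^2$, there is a prime $p<L^5$ such that reduction modulo $p$ is injective on $X$.*

*Proof.* The product of the positive pairwise differences in $X$ is at most $N^{L^4/2}\le2^{L^5/2}$. By Chebyshev's estimate, the product of the primes below $L^5$ is larger. So one of these primes divides none of the differences. ∎

**Lemma 3.2.** *We can construct a TD instance with $n=N^7$ and $r\le2L+4$ such that $\mathrm{OPT}\le m$ if $F$ has a $\kappa$-clique, and $\mathrm{OPT}\ge L\log N/(80\log L)$ otherwise.*

*Proof.* Put
$$J=\left\lfloor\frac{\log N}{20\log L}\right\rfloor,\qquad R=L,\qquad H=J(L-1)-1.$$
By (1), $J\ge1$ and $2H\le L^2$.

The labels are the edges of $F$. For each prime $p<L^5$ create $L^2$ identical layers, whose elements are the subsets of $\mathbb Z_p$ of size one or two. The label $xy$ covers the single element $\{x\bmod p,\ y\bmod p\}$. Each tuple $(c_1,\dots,c_\kappa)\in\mathbb Z_p^\kappa$ is a key. It covers all elements except the sets $\{c_i,c_j\}$ with $i<j$.

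The $m$ edges of a $\kappa$-clique solve the system, using the residues of its vertices as the key.

Suppose that $F$ has no $\kappa$-clique, and let $|D|\le H$. By Lemma 3.1, choose $p$ so that the endpoints of the labels in $D$ have distinct residues. Choose a layer for $p$ that contains no key of $D$. If $D$ and a key $(c_1,\dots,c_\kappa)$ covered this layer, every $\{c_i,c_j\}$ would be the image of an edge in $D$. The $c_i$ would then be distinct, and their preimages would form a clique. So the system is $H$-resistant.

There are at most $L^7$ layers, each with fewer than $L^{10}$ elements and at most $L^{5\kappa}\le N^{1/4}$ keys. Hence $(u+1)^J\le N$, $\sigma\le N^2$ and $4JR\le N$. Lemma 2.1 applies with $n=N^7$, and $H+1\ge L\log N/(80\log L)$. ∎

## 4 A lower bound in terms of $l$

With few thresholds we can afford only few layers. We therefore build layers that withstand the purchase of many keys.

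**Lemma 4.1.** *A randomized algorithm constructs a TD instance with $n=N^7$ and $l\le L+2$ such that $\mathrm{OPT}\le m$ if $F$ has a $\kappa$-clique. Otherwise, with probability at least $9/10$,*
$$\mathrm{OPT}\ge\frac{L\log N}{640\,m^2\log L}.$$

*Proof.* Put
$$h=\left\lfloor\frac{\log N}{20m\log L}\right\rfloor,\qquad H=\left\lfloor\frac{hL}{16m}\right\rfloor,\qquad q=\lfloor N^{1/m}\rfloor.$$
By (1), we have $h\ge1$, $mh+3H\le L^2$ and $H^2/q\le N^{-1/(2m)}$.

The label set $A$ is again the edge set of $F$. There are $L$ layers, and layer $t$ has an independent, uniformly random map $\varphi_t:A\to[q]$. Its keys are the tuples in $[q]^m$. Its elements are the triples $(p,Y,F')$ in which

- $p<L^5$ is prime;
- $Y\subseteq\mathbb Z_p$ has at most $mh$ members;
- $F'$ is a simple graph on $\mathbb Z_p$ with at most $(m+1)h$ edges and no $\kappa$-clique.

A key covers $(p,Y,F')$ if one of its coordinates, taken modulo $p$, is outside $Y$. A label $a$ covers it if $\varphi_t(a)\bmod p\in Y$ and the image of $a$ modulo $p$ is not an edge of $F'$.

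Even before imposing clique-freeness, the number of triples is at most
$$(L^5)^{1+mh+2(m+1)h}\le L^{20mh}\le N.$$
Each $F'$ can be tested by inspecting $p^\kappa\le N$ tuples. A layer has at most $N$ keys. Thus $u+1\le N^2$ and $\sigma\le N^2$, and Lemma 2.1 applies with $J=1$, $R=H+2$ and $n=N^7$.

Let $a_1,\dots,a_m$ be the edges of a $\kappa$-clique. In layer $t$ use the key $(\varphi_t(a_1),\dots,\varphi_t(a_m))$. If it misses $(p,Y,F')$, then $\varphi_t(a_i)\bmod p\in Y$ for all $i$. Since $F'$ has neither loops nor $\kappa$-cliques, some $a_i$ is not mapped to an edge of $F'$, and this label covers the element. So these $m$ labels solve the system.

Now suppose that $F$ has no $\kappa$-clique. For $S\subseteq A$ with $|S|\le H$, call layer $t$ *bad* if $|S|-|\varphi_t(S)|\ge h$. Expose the values of $\varphi_t$ on $S$ one by one. Each repeats an earlier value with conditional probability at most $H/q$. A layer is therefore bad with probability at most
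$$H^h(H/q)^h\le N^{-h/(2m)}.$$
There are at most $N^{2H}$ sets $S$. The probability that one of them has at least $L/2$ bad layers is at most
$$N^{2H}\,2^L\,N^{-hL/(4m)}\le\bigl(2N^{-1/(8m)}\bigr)^L\le\frac1{10}.$$
Assume that this does not happen. We show that the system is $H$-resistant.

Let $|D|\le H$, and let $S$ be the set of labels in $D$. At most $H/h<L/2$ layers contain $h$ or more keys of $D$. So some layer $t$ contains fewer than $h$ keys of $D$ and is not bad for $S$.

Fix any $\alpha\in K_t$. Let $I\subseteq[q]$ be the set of all coordinates of the keys of layer $t$ in $D\cup\{\alpha\}$. Then $|I|\le mh$. Since $t$ is not bad, the set $S'=\{a\in S:\varphi_t(a)\in I\}$ has at most $(m+1)h$ members.

The sets $I$ and $\varphi_t(S)$ and the endpoints of $S'$ comprise at most $mh+3H\le L^2$ integers. Choose a prime $p$ for them by Lemma 3.1. Let $Y$ be the image of $I$ modulo $p$, and let the edges of $F'$ be the images of those in $S'$. By injectivity, $F'$ is simple and has no $\kappa$-clique, so $(p,Y,F')$ is an element.

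No key of $D\cup\{\alpha\}$ covers this element. If $a\in S$ and $\varphi_t(a)\bmod p\in Y$, injectivity gives $a\in S'$, so the image of $a$ is an edge of $F'$. Thus no label of $D$ covers it either. This proves resistance, and
$$\mathrm{OPT}\ge H+1\ge\frac{hL}{16m}\ge\frac{L\log N}{640\,m^2\log L}.\qquad∎$$

*Proof of Theorem 1.* Suppose that an algorithm with the stated ratio exists for one of the two classes. Given $(F,\kappa)$, put $n=N^7$, $\lambda=\lambda(n)$ and $L=\lfloor\lambda/2\rfloor-2$. Once $N$ exceeds a computable function of $\kappa$, condition (1) holds, $L\ge\lambda/3$, and $g(n)>13440\,m^3$. Smaller inputs are solved by exhaustive search.

Apply Lemma 3.2 to obtain an instance with $r\le\lambda$, or Lemma 4.1 to obtain one with $l\le\lambda$. If $F$ has a $\kappa$-clique, then with probability at least $2/3$ the algorithm returns a feasible set of size at most
$$\frac{m\lambda\log n}{g(n)\log\lambda}<\frac{L\log N}{640\,m^2\log L}.$$
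If $F$ has none, then with probability at least $9/10$ no such set exists. Feasibility can be checked in polynomial time, so this contradicts the Clique hypothesis. ∎

Lemma 3.2 uses no randomness. For deterministic algorithms, the bound in terms of $r$ therefore needs only $\mathrm{FPT}\ne\mathrm W[1]$.

## 5 An $O(\lambda\log n/\log\lambda)$ approximation algorithm for TD

Assume $n\ge3$, and let $Z$ be the set activated by the empty seed set. We may assume $Z\ne V$, so $\mathrm{OPT}\ge1$. Lower all thresholds in $Z$ to 1. This preserves the feasible seed sets and does not increase $l$.

We try every vertex as an *anchor* $s$ and consider sets $S\ni s$. For a *level* $i\in[l]$, let
$$V_i=Z\cup\{v:\theta(v)<\theta_i\}.$$
Let $C_i(S)$ be the component of $s$ in $G[S\cup V_i]$, and put $d_i(S)=\theta_i-1-|C_i(S)|$. Let $B(v)$ be the component of $v$ in $G[Z\cup\{v\}]$.

For a vertex $v$ with $\theta(v)\ge\theta_i$, its *shortfall* at level $i$ is
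$$\theta(v)-|C_i(S)\cup B(v)|.$$
Such a vertex is a *helper* if it lies in or is adjacent to $C_i(S)$. We say that $S$ *settles* level $i$ if $d_i(S)\le0$ or some helper has shortfall at most 0. Enlarging $S$ preserves helpers and increases neither $d_i$ nor any shortfall.

**Lemma 5.1.** *A set $S$ that settles every level is feasible.*

*Proof.* Let $K$ be the final active component of $s$, and suppose $K\ne V$. The neighbours of $K$ outside $K$ are inactive. Let $\theta_i$ be the least threshold among them. Then $|K|<\theta_i-1$ and $C_i(S)\subseteq K$, so $d_i(S)>0$.

Hence level $i$ has a helper $v$ of shortfall at most 0. The set $K\cup B(v)$ is connected, has at least $\theta(v)$ vertices, and is active except possibly for $v$. So $v$ is active too. Thus $B(v)\subseteq K$ and $|K|\ge\theta_i$, a contradiction. ∎

The next lemma adapts the connector argument of Goldberg and Liu [4].

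**Lemma 5.2.** *For some anchor $s$, a set $P\ni s$ of size at most $2\,\mathrm{OPT}+1$ settles every level.*

*Proof.* Let $\mathcal A^*$ be an optimal seed set. Start with $\mathcal A^*\cup Z$ active and run the cascade one vertex at a time. Tracing it backwards gives a chain $K_0\subset K_1\subset\dots\subset V$. Here $K_0$ is a component of $G[\mathcal A^*\cup Z]$, the component $K_j$ is formed by activating a vertex $v_j$, and $K_{j-1}$ is a largest component of $K_j-v_j$.

Choose $s\in K_0$. Let $P$ consist of $s$, the set $\mathcal A^*$, and each $v_j$ for which $K_j\setminus K_{j-1}$ meets $\mathcal A^*$. These differences are disjoint, so $|P|\le2\,\mathrm{OPT}+1$.

Fix $i$, and take the least $j$ with $|K_j|\ge\theta_i$. If $j=0$, then $K_0\subseteq C_i(P)$ and we are done. Otherwise every component of $K_j-v_j$ has fewer than $\theta_i$ vertices, and hence lies in $\mathcal A^*\cup V_i$. If $v_j\in P\cup V_i$, then $K_j\subseteq C_i(P)$ and we are done again.

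In the remaining case, $\theta(v_j)\ge\theta_i$ and the components of $K_j-v_j$ other than $K_{j-1}$ contain no seed. An active component without a seed lies in $Z$. Therefore
$$K_j\subseteq K_{j-1}\cup B(v_j)\subseteq C_i(P)\cup B(v_j).$$
As $|K_j|\ge\theta(v_j)$, the vertex $v_j$ is a helper of shortfall at most 0. ∎

We use the polymatroid Steiner tree algorithm of Călinescu and Zelikovsky [1]. Its input is a connected rooted graph on $\nu$ nodes and an integer-valued monotone submodular function $f$ on node sets, with $f(\emptyset)=0$ and polynomially bounded maximum $f_{\max}$. In randomized polynomial time it finds a rooted tree attaining $f_{\max}$, whose number of edges is within a factor $O(\log^{2+\varepsilon}\nu\,\log(f_{\max}+2))$ of the minimum.

**Lemma 5.3.** *Let $k=\min\{r,l\}$. For each level $i$, let integer prizes $w_i:V\to[0,n]$ and an integer quota $0\le Q_i\le\min\{n,w_i(V)\}$ be given. In randomized polynomial time we can find $S'\ni s$ with $w_i(C_i(S'))\ge Q_i$ for all $i$, such that $|S'|=O(\sqrt k\log^4n)\,|P|$ for every $P\ni s$ meeting the same quotas.*

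*Proof.* Let $G_i$ be the graph on $V$ in which two vertices are adjacent if some path of $G$ between them has its interior in $V_i$. Let $\Gamma_i(v)$ be the component of $v$ in $G[V_i\cup\{v\}]$.

Build a graph $G'$ as follows. Take a *main copy* of every $G_j$, and identify their copies of $s$ to form the root. At every node $x$ of the main copy of $G_j$, and for every $i>j$, attach a *side copy* of $G_i$ by identifying $x$ with its counterpart there. Each node $x$ of $G'$ is a copy of a vertex $\bar x\in V$. Its level $a(x)$ is the least index of a copy containing it. The graph $G'$ has $O(n^4)$ nodes. Define the monotone submodular function
$$f(X)=\sum_i\min\Bigl\{Q_i,\ w_i\Bigl(\bigcup_{x\in X:\,a(x)\le i}\Gamma_i(\bar x)\Bigr)\Bigr\}.$$
Its maximum is $\sum_iQ_i\le n^2$.

Apply [1] to obtain a tree $X$, and return $S'=\{\bar x:x\in X\}$. The path in $X$ from the root to $x$ uses only edges from copies of index at most $a(x)$. Hence $\Gamma_i(\bar x)\subseteq C_i(S')$ whenever $a(x)\le i$, and $S'$ meets the quotas. It remains to find a connected rooted subgraph of $G'$ that maximizes $f$ and has $O(\sqrt k\,|P|)$ edges.

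A *staged tree* is a tree whose nodes are vertices of $G$, with repetitions allowed, and carry levels. Its root is $s$ and has level 1. Levels do not decrease away from the root, and a non-root node of level $i$ is adjacent to its parent in $G_i$. A subgraph of $G'$ *represents* the tree if it contains a copy of each node with the same or a lower level.

We claim that a staged tree with $b$ edges and at most $c^2$ distinct levels, for an integer $c\ge1$, is represented by a connected rooted subgraph with $O(bc)$ edges.

Scan its levels in increasing order and group them into windows. Close a window just before it would contain more than $c$ levels, or more than $b/c$ nodes outside its first level. Each reason applies at most $c$ times, so there are at most $2c+1$ windows.

For a window with first level $j$, map the subtree of levels at most $j$ into the main copy of $G_j$. For each other level $i$ of the window, the nodes with levels in $(j,i]$ form a forest hanging from this subtree. Map that forest into the side copies of $G_i$ at its attachment points. The window uses at most $b+c\cdot b/c=2b$ edges, which proves the claim.

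For each $i$, the set $P\cap C_i(P)$ induces a connected subgraph of $G_i$. Growing a spanning tree level by level gives a staged tree with $b<|P|$ edges, in which $v$ has level $\min\{i:v\in C_i(P)\}$. The set $C_i(P)$ is the union of $\Gamma_i(v)$ over the nodes of level at most $i$. So every subgraph representing this tree maximizes $f$.

If $l=k$ or $b<k$, the tree has at most $k$ levels, and the claim finishes the proof. Otherwise $r=k\le b$. Split the tree into $O(b/k)$ edge-disjoint subtrees with at most $3k$ edges each. Join $s$ to the top node of each subtree by a shortest path in $G$, giving the new nodes level 1. Each resulting staged tree has at most $4k$ edges and is represented with $O(k^{3/2})$ edges. The total is $O(b\sqrt k)$. ∎

Put $\beta=\lceil\lambda^{1/18}\rceil$. Our algorithm runs in phases, each of which divides an upper bound on the values $d_i$ of unsettled levels by $\beta$. Given $S$ and $\rho>0$, a *candidate* for level $i$ is a vertex $v$ with $\theta(v)\ge\theta_i$ and shortfall at most $\rho/2$. Level $i$ is *open* if $d_i(S)>\rho$ and no candidate is a helper.

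---

**ALGORITHM 1** (run for every anchor $s$; keep the smallest output)

Set $S=\{s\}$ and $\Delta=n$. While $\Delta\ge1$, perform the following phase.

1. Set $\rho=\Delta/\beta$ and $Q=\lfloor\rho/2\rfloor+1$.
2. While some level is open, apply Lemma 5.3 and add its output to $S$. Each open level $i$ has quota $Q$, and all other levels have quota 0. The prize $w_i(x)$ is 0 on $C_i(S)$. Elsewhere it is $Q$ if $x$ equals or is adjacent to a candidate for level $i$, and 1 otherwise.
3. Call level $i$ *pending* if $d_i(S)>\rho$. For each pending level, choose a candidate $v_i$ that is a helper. If there are pending levels, proceed as follows.
   - If $l\le\lambda$, add all the $v_i$ to $S$.
   - Otherwise, let $j$ be the last pending level, and $j'$ the first pending level with $\theta(v_{j'})\ge\theta_j$. Add to $S$ shortest paths from $s$ to $v_j$ and to $v_{j'}$.
4. Set $\Delta=\rho$.

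Return $S$.

---

**Lemma 5.4.** *Before and after every phase, each level is settled or has $d_i(S)\le\Delta$. For the anchor of Lemma 5.2, a phase adds $O(\lambda)\,\mathrm{OPT}$ vertices.*

*Proof.* The invariant holds initially. Consider a phase that starts with it.

An open level is unsettled, so $d_i(S)\le\beta\rho$. Its quota is attainable, since more than $\rho$ vertices lie outside $C_i(S)$. Each iteration of Step 2 either makes one of its candidates a helper or reduces $d_i(S)$ by at least $Q>\rho/2$. A level that is not open cannot become open during the phase. So Step 2 has at most $2\beta$ iterations.

For the anchor of Lemma 5.2, the set $P$ meets all quotas in every iteration. This is clear for an open level with $|C_i(P)\setminus C_i(S)|\ge Q$. Otherwise this difference has size at most $\rho/2$, which gives $d_i(P)>0$. Then $P$ has a helper $v$ of shortfall at most 0. With respect to $S$, the shortfall of $v$ is at most $\rho/2$, so $v$ is a candidate. The set $C_i(P)$ contains $v$ or a neighbour of $v$. That vertex is outside $C_i(S)$ because the level is open, so its prize is $Q$.

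Since $\log^4n\le\lambda^{4/9}$, Step 2 adds
$$O(\beta\sqrt\lambda\log^4n)\,|P|=O(\lambda)\,\mathrm{OPT}$$
vertices. Step 3 adds at most $2\lambda$, because $r\le\lambda$ in its second case.

It remains to restore the invariant for pending levels. Let $S$ and $S^+$ be the sets before and after Step 3. In the first case, $C_i(S^+)\supseteq C_i(S)\cup B(v_i)$, so $d_i(S^+)\le\rho/2$.

In the second case, consider first a pending level $i\ge j'$. The set $C_i(S^+)$ contains $C_{j'}(S)\cup B(v_{j'})$, which has at least $\theta_j-\rho/2\ge\theta_i-\rho/2$ vertices. Again $d_i(S^+)\le\rho/2$.

For a pending level $i<j'$ we have $\theta(v_i)<\theta_j$, and hence $C_i(S)\cup B(v_i)\subseteq C_j(S)$. On the other hand, $B(v_j)\subseteq C_i(S^+)$ and
$$|B(v_j)\setminus C_j(S)|\ge\theta_j-\rho/2-|C_j(S)|>\rho/2.$$
The shortfall of $v_i$ therefore drops by more than $\rho/2$, and level $i$ is settled. ∎

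*Proof of Theorem 2.* After $O(\log n/\log\lambda)$ phases we have $\Delta<1$. The $d_i$ are integers, so Lemma 5.4 shows that every level is settled. By Lemma 5.1 the output is feasible for every anchor. For the anchor of Lemma 5.2, its size is $O(\lambda\log n/\log\lambda)\,\mathrm{OPT}$. ∎

**Corollary 5.5.** *If all thresholds are at least 2, TD has a randomized polynomial-time $O(\sqrt{\min\{r,l\}}\log^4n)$-approximation algorithm.*

*Proof.* Here $Z=\emptyset$ and $B(v)=\{v\}$, so level $i$ is settled exactly when $d_i\le0$. For each anchor, apply Lemma 5.3 once with unit prizes and $Q_i=\theta_i-1$. The result follows from Lemmas 5.1 and 5.2. ∎

## 6 Further Work

Under the Clique hypothesis, we have determined the best ratio for TD with spontaneous adopters when the bound on $\min\{r,l\}$ lies between $\log^9n$ and $n^{o(1)}$. Our results do not determine it outside this range, or when all thresholds are at least 2. It would also be interesting to derandomize Lemma 4.1.

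The authors of [9] asked about seeds with costs. Our lower bounds apply to that problem even with $\theta\ge2$ and costs in $\{0,1\}$: give each threshold-1 vertex cost 0 and threshold 2, and give all other vertices cost 1. Algorithm 1 relies on unit costs when it buys helpers and paths, so its guarantee does not carry over.
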